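# Conditional independence testing with misspecified networks: how many neurons is an irrelevant feature worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Significance Test of Feature Relevance (STFR) rejects $X\perp Y\mid Z$ when a model using $(X,Z)$ predicts $Y$ better than a model using $Z$. With misspecified models it can reject a true null, because $X$ may supply a function of $Z$ that the reduced model cannot compute. We ask how many extra neurons the reduced model needs to make up for this, with no assumption on $Y\mid Z$. None are needed if and only if $X\mid Z$ is a linear model with random coefficients. If $X$ is binary and its log-odds is a network of arbitrary width whose outer weights have $\ell_1$-norm at most $B$, then $(1+o(1))\log(1/\varepsilon)/\kappa_B$ neurons are necessary and sufficient to bring the worst-case bias down to $\varepsilon$. The constant is explicit, and $\kappa_B\sim2\pi^2/B^2$ for large $B$. With Gaussian noise, the number is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. In contrast, approximating $\mathbb E[X\mid Z]$ to squared error $\varepsilon$ can take order $1/\varepsilon$ neurons. These results give sharp thresholds for Type-I error control.

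## 1 Introduction

Regression-based conditional independence (CI) tests are usually justified by assuming that the fitted models approach the Bayes predictors. Maia Polo, Sun and Banerjee [1] studied what happens when they do not. For STFR [2], they showed that the Type-I error is governed by the risk gap between the reduced and the full limiting models. They bounded this gap by the misspecification of the reduced model and argued that it is typically positive. This led them to the Rao-Blackwellized Predictor Test (RBPT), which averages the full model over an estimate of $P_{X\mid Z}$.

Under the null, $X$ carries no information about $Y$ beyond $Z$. It can help a network only by saving it some computation, and extra neurons can do that too. So how many neurons is an irrelevant feature worth?

One might expect the answer to be the size of a network that approximates $\mathbb E[X\mid Z]$ or $\mathbb E[Y\mid Z]$. It can be exponentially smaller. It is enough that a small *random* network reproduces the law of $X$ at each $z$, even if each realization is a poor approximation of the regression function. Some realization can then replace $X$ at almost no cost in risk.

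Our contributions are the following.

- We characterize the laws of $(X,Z)$ for which STFR has no misspecification bias, whatever the network size, the loss and the law of $Y\mid Z$ (Theorem 3.1).
- For logistic and Gaussian features driven by arbitrarily wide networks, we find the worst-case bias left by $k$ extra neurons, with the sharp constant in the exponent (Theorem 3.3). With no extra neurons, the bias is summable over network sizes (Theorem 3.4).
- For squared loss and models linear in $X$, finitely many neurons remove the bias entirely. Their number is a signal-to-noise ratio (Theorem 3.5).
- We find the enlargement at which STFR becomes valid on $n$ test points. It is at most logarithmic in $n$, while the bias of the Generalized Covariance Measure (GCM) [3] can decay only polynomially in network size (Section 4).

## 2 Preliminaries

**Conditional independence testing.** Let $(X,Y,Z)\sim P$, with $X\in\mathbb R$, $Z\in\mathbb R^d$ and $Y$ in a Euclidean space. We test $H_0:X\perp Y\mid Z$. Unless stated otherwise, a *loss* is a measurable function $\ell(\hat y,y)\in[0,1]$ with $\hat y\in\mathbb R$. It need not be convex. The risk of a predictor is $R(g)=\mathbb E\,\ell(g(X,Z),Y)$, and likewise for predictors that use only $Z$.

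STFR fits $\hat g_1(x,z)$ and $\hat g_2(z)$ on $m$ training points. On $n$ independent test points it computes
$$D_i=\ell(\hat g_2(Z_i),Y_i)-\ell(\hat g_1(X_i,Z_i),Y_i)+\rho G_i,$$
where the $G_i$ are artificial $N(0,1)$ noises and $\rho>0$ is fixed. It rejects if $\sqrt n\,\bar D/\hat\sigma\ge\tau_\alpha=\Phi^{-1}(1-\alpha)$, where $\bar D$ and $\hat\sigma$ are the sample mean and standard deviation.

**Networks.** Let $\operatorname{sgn}t=1$ for $t>0$ and $-1$ otherwise. A network of size $s$ is a sequence of $s$ neurons. Each applies $\operatorname{sgn}$ or the ReLU to an affine function of the inputs and the earlier neurons. The output is an affine function of the inputs and all neurons. Let $\mathcal N_s(p)$ be the resulting class of functions on $\mathbb R^p$, so that $\mathcal N_0(p)$ is the affine class.

For $g:\mathbb R^{1+d}\to\mathbb R$ and $\phi:\mathbb R^d\to\mathbb R$, put $g_\phi(z)=g(\phi(z),z)$. Then
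$$g\in\mathcal N_s(1+d),\quad \phi\in\mathcal N_k(d)\quad\Longrightarrow\quad g_\phi\in\mathcal N_{s+k}(d).\tag{1}$$

**Misspecification bias.** Let $R_1(s)$ and $R_2(s)$ be the infima of the risk over $\mathcal N_s(1+d)$ and $\mathcal N_s(d)$. We study
$$\Omega_P(s,k)=R_2(s+k)-R_1(s).$$
When the limiting models minimize risk, $\Omega_P(s,0)\ge0$ is the gap $\Omega_P^{\rm STFR}$ of [1]. Let $\Delta_2(s)$ be $R_2(s)$ minus the Bayes risk given $Z$. The bound in [1, Section 3.1] is $\Omega_P(s,0)\le\Delta_2(s)$ under $H_0$.

**Notation.** We write $[t]$ for $t$ clipped to $[-1,1]$. For $y=\pm1$, the *0–1 loss* is $\mathbb 1\{\operatorname{sgn}\hat y\ne y\}$ and the *clipped squared loss* is $(y-[\hat y])^2/4$. A *$t$-coin* is a $\pm1$ variable with mean $t$.

**Related work.** The analyses of refitting tests in [2, 4] assume accurate estimates of the Bayes predictors. Reyero-Lobo, Neuvial and Thirion [5] prove a double robustness property for conditional permutation importance, and contrast it with refitting, for which their analysis needs both fits to be accurate. For linear and generalized linear fits, linearity of $X\mid Z$ is known to protect against a wrong model for $Y$ [6, 7]. These are precedents for the sufficiency half of Theorem 3.1.

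For black-box learners in the partially linear model, the product of the two approximation errors is unavoidable [8]. We get below it by using structure in $P_{X\mid Z}$. That computation can create usable information is the theme of [9].

Several of our tools are classical. Resampling $X$ given $Z$ is the model-X idea [10], and our separation argument follows Blackwell [11]. Sampling neurons is the Maurey–Barron method [12], which gives exponentially small errors for classifiers with a margin [13].

Turning $t$-coins into a coin of another bias is the Bernoulli factory problem [14–16]. Nacu and Peres [15] showed that analytic targets have exact factories with exponential tails. Exponential accuracy of some rate is therefore expected for the logistic sampler below, and our exact samplers borrow their idea of choosing a term of a series at random. The sharp rate cannot be obtained from such tail bounds (Remark A.6). To our knowledge, that rate, the lower bounds for networks and the application to CI testing are new.

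## 3 The value of an irrelevant feature

All proofs are in Appendix A.

### 3.1 Features that are worth nothing

**Theorem 3.1.** For a law $P_{X,Z}$, the following are equivalent.

1. $\Omega_P(s,0)=0$ for every $s$, every loss and every $Y$ with $X\perp Y\mid Z$.
2. $(X,Z)$ has the law of $(A^\top Z+A_0,Z)$ for some random vector $(A,A_0)$ independent of $Z$.

Condition 2 covers Gaussian covariates, linear models with independent errors, and heteroscedastic models such as $X=a^\top Z+(c^\top Z)\xi$ with $\xi$ independent of $Z$. In these cases, no misspecification of the network class for $Y$ biases STFR.

### 3.2 Features generated by wide networks

Some restriction on $P$ is unavoidable [3]. We restrict only $P_{X\mid Z}$. Consider functions
$$\theta(z)=\mathbb E\big[C\operatorname{sgn}(W^\top z+b)\big],\tag{2}$$
where $(C,W,b)$ is a random element of $\{\pm1\}\times\mathbb R^d\times\mathbb R$. The functions $B\theta$ include all one-hidden-layer networks of sign or $\tanh$ units whose outer weights have $\ell_1$-norm at most $B$. The width and the inner weights are unrestricted.

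**Assumption 3.2.** Fix $B>0$ and one of the following models. For some $\theta$ of the form (2):

- *Logistic:* $X\in\{\pm1\}$ and $\mathbb P(X=1\mid Z)=1/(1+e^{-B\theta(Z)})$.
- *Gaussian:* $X\mid Z\sim N(B\theta(Z),1)$.

Let $\mathcal P_0$ be the set of laws that satisfy $H_0$ and Assumption 3.2. The dimension $d$, the function $\theta$, and the laws $P_Z$ and $P_{Y\mid Z}$ are arbitrary.

Define $I(u)=\int_0^u\operatorname{artanh}v\,dv$ on $[0,1]$, and
$$a_B=\operatorname{arsinh}(\pi/B),\qquad u_B=\max\{u\in[0,1]:I(u)\le a_Bu\},\qquad\kappa_B=a_Bu_B.$$
Since $I(1)=\log2$, we have $\kappa_B=a_B$ for $B\le4\pi/3$. Since $I(u)\sim u^2/2$ at zero, $\kappa_B\sim2\pi^2/B^2$ as $B\to\infty$. Set
$$r(k)=\begin{cases}\kappa_Bk&\text{in the logistic model,}\\ \tfrac12k\log k&\text{in the Gaussian model.}\end{cases}$$

**Theorem 3.3.** Under Assumption 3.2, the following hold as $k\to\infty$.

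1. There are numbers $\delta_k\le e^{-(1-o(1))r(k)}$, depending only on the model and $B$, such that for every $P\in\mathcal P_0$, every loss and every measurable $g$,
$$\inf_{\phi\in\mathcal N_k(d)}R(g_\phi)\le R(g)+\delta_k.$$
In particular, $\Omega_P(s,k)\le\delta_k$ for all $s$.
2. For the 0–1 loss and each fixed $s\ge0$,
$$\sup_{P\in\mathcal P_0}\Omega_P(s,k)=e^{-(1+o(1))r(k)}.$$
For the clipped squared loss and each fixed $s\ge1$, the supremum is at least $e^{-(2+o(1))r(k)}$.

Solving $r(k)=\log(1/\varepsilon)$ gives the counts in the abstract. The bound in part 1 does not involve the dimension, the size of the full model, or how badly either model is misspecified.

The same method improves the bound of [1] for ordinary STFR, in which both networks have the same size.

**Theorem 3.4.** Under Assumption 3.2, there is $C_B<\infty$ such that for every $P\in\mathcal P_0$, every loss and every $s_0\ge0$,
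$$\sum_{s\ge s_0}\Omega_P(s,0)\le C_B\,\Delta_2(s_0).$$

Thus $\Delta_2(s_0)$, which was known to bound each term, bounds the whole series up to a constant. For at least half of the sizes $s\in[s_0,2s_0)$, the bias is at most $2C_B\Delta_2(s_0)/s_0$.

### 3.3 Removing the bias with Jensen's gap

RBPT relies on Jensen's gap, the risk saved by averaging $g$ over $X\mid Z$. If $g$ is linear in $x$, this gap pays for the error made by sampling neurons.

**Theorem 3.5.** Use the unclipped squared loss. Suppose that $H_0$ holds, that $\mathbb E[X\mid Z]=a^\top Z+a_0+B\theta(Z)$ with $\theta$ as in (2), and that $\mathbb E\operatorname{Var}(X\mid Z)\ge\sigma^2>0$. Let $g(x,z)=\beta x+g_0(z)$, with $X$, $Y$ and $g_0(Z)$ square integrable.

1. If $k\ge B^2/\sigma^2$, then $R(g_\phi)\le R(g)$ for some $\phi\in\mathcal N_k(d)$.
2. If $k<B^2/\sigma^2-1$, there are such a $P$ and such a $g$, with $g_0=0$, for which $R(g)<\inf_{h\in\mathcal N_k(d)}R(h)$.

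Nothing is assumed here about the shape of the noise in $X$.

## 4 STFR with an enlarged reduced model

Theorem 3.3 suggests a small change to STFR.

> **Algorithm 1.**
> 1. Fit $\hat g_1\in\mathcal N_s(1+d)$ by any method.
> 2. Fit $\hat g_2\in\mathcal N_{s+k}(d)$ to predict $Y$.
> 3. Run STFR on the test set.

The algorithm never estimates $P_{X\mid Z}$. Define the training error
$$e=\Big(R(\hat g_2)-\inf_{\phi\in\mathcal N_k(d)}R\big((\hat g_1)_\phi\big)\Big)_+,$$
where risks are conditional on the training set. By (1), $e$ is at most the excess risk of $\hat g_2$ *within its own class*, so it contains no approximation error. For example, the signs of these networks have VC dimension polynomial in $d$ and $s+k$ [17]. Empirical risk minimization with the 0–1 loss thus gives $\mathbb Ee\le\operatorname{poly}(d,s+k)/\sqrt m$ for every $P$.

Let $k_n^*=\log n/(2\kappa_B)$ in the logistic model and $k_n^*=\log n/\log\log n$ in the Gaussian model.

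**Corollary 4.1 (Threshold for Type-I error control).** For every $P\in\mathcal P_0$ and every loss, Algorithm 1 satisfies
$$\mathbb P(\text{reject})\le\alpha+\mathbb E\min\{1,\sqrt n\,(e+\delta_k)/\rho\}+C_{\rho,\alpha}n^{-1/3}.$$
Moreover, for fixed $\eta\in(0,1)$:

1. If $k\ge(1+\eta)k_n^*$, the Type-I error is at most $\alpha+o(1)$ along every sequence in $\mathcal P_0$ for which $\sqrt n\,e\to0$ in probability.
2. Fix $s$, use the 0–1 loss, and let $k\le(1-\eta)k_n^*$. There is a sequence in $\mathcal P_0$ along which the Type-I error tends to one, however $\hat g_2$ is trained, provided that $R(\hat g_1)-R_1(s)=O_p(n^{-1/2})$.

We close with three observations.

**Power.** The reduced model can never beat the Bayes predictor given $Z$. Hence $\Omega_P(s,k)$ is at least the gap between the two Bayes risks minus the misspecification of the full model. The Type-II error bound of [1] rests on this inequality, which holds for every $k$.

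**Comparison with GCM.** Under the null, the bias of GCM is the expected product of the errors of its two limiting regressions [1, Appendix A.3].

**Proposition 4.2.** In the logistic model, for every $k$ there is $P\in\mathcal P_0$ under which $Y$ is a conditionally independent copy of $X$ and
$$\inf_{h\in\mathcal N_k(d)}\mathbb E\big(\mathbb E[X\mid Z]-h(Z)\big)^2\ge\frac{\tanh^2(B/2)}{64(k+1)}.$$

Here the two regression problems are identical. If both fits have the same limit in $\mathcal N_k(d)$, the bias of GCM is at least the right-hand side. Making it $o(n^{-1/2})$ uniformly over $\mathcal P_0$ then requires $k\gg\sqrt n$. STFR needs only $O(\log n)$ extra neurons for the same purpose.

**Networks with ReLUs only.** For each $t$, we have $2(\lambda t)_+-2(\lambda t-1)_+-1=\operatorname{sgn}t$ once $\lambda$ is large. By dominated convergence, Theorem 3.3(1) therefore holds for pure ReLU networks with $2k$ extra neurons.

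## 5 Conclusion

The misspecification bias of STFR is controlled by the cost of simulating $X$ from $Z$. This can be exponentially smaller than the cost of approximating either regression function. We determined when it is zero and found its leading term for logistic and Gaussian features.

**Limitations and future work.** Our results remove the effect of a misspecified class, but not that of poor optimization of the reduced model, which enters through $e$. The lower bounds use high-dimensional covariates whose magnitudes vary over many scales, and fewer neurons may suffice for a particular $P_Z$. For the clipped squared loss, the exponent is determined only within a factor of two. Proposition 4.2 compares tests at a given model size and does not exclude a valid GCM with much wider networks. We report no experiments, so the behavior of Algorithm 1 under gradient training remains to be studied.

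## References

[1] F. Maia Polo, Y. Sun, M. Banerjee. Conditional independence testing under misspecified inductive biases. *NeurIPS*, 2023.

[2] B. Dai, X. Shen, W. Pan. Significance tests of feature relevance for a black-box learner. *IEEE Trans. Neural Netw. Learn. Syst.*, 2022.

[3] R. D. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[4] B. D. Williamson, P. B. Gilbert, N. R. Simon, M. Carone. A general framework for inference on algorithm-agnostic variable importance. *J. Amer. Statist. Assoc.*, 2023.

[5] A. Reyero-Lobo, P. Neuvial, B. Thirion. Conditional feature importance revisited: double robustness, efficiency and inference. arXiv:2501.17520.

[6] K.-C. Li, N. Duan. Regression analysis under link violation. *Ann. Statist.*, 1989.

[7] R. D. Shah, P. Bühlmann. Double-estimation-friendly inference for high-dimensional misspecified models. *Statist. Sci.*, 2023.

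[8] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

[9] Y. Xu, S. Zhao, J. Song, R. Stewart, S. Ermon. A theory of usable information under computational constraints. *ICLR*, 2020.

[10] E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 2018.

[11] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[12] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

[13] R. E. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 1998.

[14] M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

[15] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

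[16] O. Holtz, F. Nazarov, Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.

[17] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.

[18] K.-Y. Siu, V. P. Roychowdhury, T. Kailath. Depth-size tradeoffs for neural computation. *IEEE Trans. Comput.*, 1991.

[19] P. Diaconis, K. Khare, L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.*, 2008.

## Appendix A: Technical proofs

Section A.1 turns procedures that flip $k$ coins into random networks with about $k$ neurons. Section A.2 constructs these procedures. Section A.3 shows that, for suitable $Z$, a network with $k$ neurons can do no more than flip $k+1$ coins. Section A.4 combines these facts.

### A.1 Random networks

**Lemma A.1.** Let $\phi$ be a jointly measurable random function, independent of $(X,Y,Z)$. Suppose that for $P_Z$-almost every $z$, the law of $\phi(z)$ is within total variation distance $\delta$ of $P_{X\mid Z=z}$. Under $H_0$, every measurable $g$ satisfies $\mathbb E_\phi R(g_\phi)\le R(g)+\delta$.

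*Proof.* Given $(Y,Z)=(y,z)$, the variable $X$ has law $P_{X\mid Z=z}$ by $H_0$, and $\phi(Z)$ has the law of $\phi(z)$. The function $x\mapsto\ell(g(x,z),y)$ takes values in $[0,1]$, so its means under these two laws differ by at most $\delta$. Integrate over $(Y,Z)$ and use Fubini's theorem. ∎

**Proof of Theorem 3.1.** Suppose condition 2 holds. Lemma A.1 applies with $\phi(z)=A^\top z+A_0\in\mathcal N_0(d)$ and $\delta=0$. By (1), $R_2(s)\le R_1(s)$. The reverse inequality always holds.

Suppose condition 1 holds. Write $\tilde Z=(Z,1)$, and let $\mathcal C$ be the convex set of laws of $(\tilde A^\top\tilde Z,Z)$ with $\tilde A$ independent of $Z$. Take $s=0$ and $Y=Z$. For every continuous $\ell:\mathbb R^{1+d}\to[0,1]$,
$$\inf_{Q\in\mathcal C}\int\ell\,dQ\le R_2(0)=R_1(0)\le\mathbb E\,\ell(X,Z).$$
By rescaling, no bounded continuous function strictly separates $P_{X,Z}$ from $\mathcal C$. The Hahn–Banach theorem then places $P_{X,Z}$ in the weak closure of $\mathcal C$. So $(\tilde A_i^\top\tilde Z,Z)\Rightarrow(X,Z)$ for some sequence $\tilde A_i$.

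We may take $\tilde A_i$ in the orthogonal complement $\mathcal V$ of $\{a:a^\top\tilde Z=0\text{ a.s.}\}$. There is $c>0$ with $\mathbb P(|a^\top\tilde Z|>c)\ge c$ for all unit vectors $a\in\mathcal V$. Otherwise, a limit of unit vectors in $\mathcal V$ would satisfy $a^\top\tilde Z=0$ almost surely. Thus, for every $M>0$,
$$c\,\mathbb P(\|\tilde A_i\|\ge M)\le\mathbb P(|\tilde A_i^\top\tilde Z|>cM).$$
Hence $(\tilde A_i)$ is tight, and any subsequential limit gives condition 2. ∎

A *$k$-coin sampler* is a randomized real function of $k$ independent $t$-coins, with $t\in[-1,1]$ unknown. The number $S$ of coins equal to $+1$ is sufficient. We may therefore write the output as $\Psi(S,\omega)$, with an independent seed $\omega$.

**Lemma A.2.** Let $\theta$ be as in (2), and put $k^+=k+3\lceil\sqrt{k+1}\rceil$. For every $k$-coin sampler there is a random $\phi\in\mathcal N_{k^+}(d)$ such that, for each $z$, $\phi(z)$ has the law of the sampler's output at $t=\theta(z)$.

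*Proof.* Draw $k$ independent copies of $(C,W,b)$. For each $z$, the variables $C_i\operatorname{sgn}(W_i^\top z+b_i)$ are independent $\theta(z)$-coins. Their count $S$ is affine in $k$ neurons. For a fixed seed, it remains to compute $v(S)=\Psi(S,\omega)$. We use a two-level table, as is done for symmetric Boolean functions in [18].

Let $l=\lceil\sqrt{k+1}\rceil$, write $S=lS_1+S_0$ with $0\le S_0,S_1<l$, and extend $v$ by zero. With $l-1$ sign neurons we compute all $\mathbb 1\{S_1\ge i\}$. Then $S_0$ and each $\mathbb 1\{S_1\ne i\}$ are affine in the neurons. With $l-1$ more we compute all $\mathbb 1\{S_0\ge i\}$, after which each $v(li+S_0)$ is affine in the neurons. Finally, with $M=\max|v|$,
$$v(S)=\sum_{i=0}^{l-1}\big(v(li+S_0)+M-2M\,\mathbb 1\{S_1\ne i\}\big)_+-M,$$
which uses $l$ ReLUs. ∎

### A.2 Sampling from coins

Put $p=(1+t)/2$ and $q=1-p$. For a polynomial $f(t)$ of degree at most $k$, let $U_kf$ be the unique function on $\{0,\dots,k\}$ with $\mathbb E_t[U_kf(S)]=f(t)$ for all $t$. We have $U_k(p^j)(i)=\prod_{l<j}(i-l)/(k-l)$. Hence, for each fixed polynomial $f$,
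$$\max_i|U_kf(i)-f(2i/k-1)|\to0\qquad(k\to\infty).\tag{3}$$

Let $T_j$ be the Chebyshev polynomials. They are orthogonal under the arcsine law on $[-1,1]$, with squared norm $1/2$ for $j\ge1$. Put $\lambda_{j,k}=\binom{2k}{k+j}/\binom{2k}{k}$, which is zero for $j>k$.

**Lemma A.3.** Let $\Theta$ have the arcsine law, and let $S$ be the count of $k\ge1$ conditionally independent $\Theta$-coins. For $j\ge1$,
$$\mathbb E\big(\mathbb E[T_j(\Theta)\mid S]\big)^2=\lambda_{j,k}/2.$$
For $1\le j\le k$,
$$e^{-2kI(j/k)}\le\lambda_{j,k}\le2\sqrt k\,e^{-2kI(j/k)},\qquad\|U_kT_j\|_\infty\le6j\,e^{kI(j/k)}.$$

*Proof.* The first part is the beta–binomial eigenvalue calculation [19]. The variable $p=(1+\Theta)/2$ has the $\mathrm{Beta}(\frac12,\frac12)$ law, so
$$\mathbb E[p^j\mid S]=\prod_{i<j}\frac{S+\frac12+i}{k+1+i}.$$
Consider the self-adjoint operator $f\mapsto\mathbb E[\mathbb E[f(\Theta)\mid S]\mid\Theta]$. By the binomial factorial moments, it preserves polynomials of degree at most $j$ and multiplies their coefficient of degree $j$ by $\prod_{i<j}\frac{k-i}{k+1+i}=\lambda_{j,k}$. So $T_j$ is an eigenfunction with this eigenvalue, which gives the first claim.

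For $j\le k$, convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$-\log\lambda_{j,k}=2\sum_{i<j}\operatorname{artanh}\frac{2i+1}{2k+1}\le2\sum_{i<j}\operatorname{artanh}\frac{i+1/2}{k}\le2kI(j/k).$$
The upper bound on $\lambda_{j,k}$ follows from Chernoff's bound $\binom{2k}{k+j}\le4^ke^{-2kI(j/k)}$ and from $\binom{2k}k\ge4^k/(2\sqrt k)$.

The eigenvalue relation shows that $Q=U_kT_j$ equals $\mathbb E[T_j(\Theta)\mid S]/\lambda_{j,k}$. This is a polynomial in $S$ of degree at most $j$, with $\mathbb EQ(S)^2=1/(2\lambda_{j,k})$. Also,
$$\mathbb P(S=i)=4^{-k}\binom{2i}{i}\binom{2k-2i}{k-i}\ge\frac1{2k}.$$
If $k<4j^2$, this gives $\max_iQ(i)^2\le8j^2\,\mathbb EQ(S)^2$.

If $k\ge4j^2$, let $M=\max_{[0,k]}|Q|$. Markov's polynomial inequality gives $|Q'|\le2j^2M/k$ on $[0,k]$. So $|Q|\ge M/2$ on a closed subinterval of length $k/(4j^2)$, which contains at least $k/(8j^2)$ integers. Hence $M^2\le64j^2\,\mathbb EQ(S)^2$.

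In both cases $\|U_kT_j\|_\infty\le6j\lambda_{j,k}^{-1/2}\le 6j\,e^{kI(j/k)}$. ∎

Let $K_t$ be the law of $X$ given $\theta(Z)=t$ in Assumption 3.2. Let $F(t)=\int\operatorname{sgn}x\,K_t(dx)$, with Chebyshev expansion $F=\sum_jc_jT_j$. Since $F$ is odd, $c_j=0$ for even $j$. In the rest of this section, $c$ and $C$ denote positive constants that may depend on $B$.

**Lemma A.4.** For odd $j$, we have $ce^{-a_Bj}\le|c_j|\le Ce^{-a_Bj}$ in the logistic model, and $|c_j|\ge e^{-\frac12j\log j-Cj}$ in the Gaussian model.

*Proof.* In the logistic model, define $y_i$ by $\sinh y_i=(2i+1)\pi/B$, so that $y_0=a_B$. The partial fraction expansion of $\tanh$ gives
$$F(t)=\tanh(Bt/2)=\frac4B\sum_{i\ge0}\frac{t}{t^2+\sinh^2y_i}.$$
Evaluating $\frac{1-v^2}{1-2vt+v^2}=1+2\sum_{j\ge1}v^jT_j(t)$ at $v=\sqrt{-1}\,e^{-y}$ and taking imaginary parts gives
$$\frac t{t^2+\sinh^2y}=\frac2{\cosh y}\sum_{j\text{ odd}}(-1)^{(j-1)/2}e^{-jy}T_j(t).$$
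Therefore $|c_j|=\frac8B\sum_ie^{-jy_i}/\cosh y_i$. The term $i=0$ gives the lower bound. The upper bound follows from $e^{-jy_i}\le e^{-(j-1)a_B}e^{-y_i}$ and $\sum_ie^{-y_i}/\cosh y_i<\infty$.

In the Gaussian model, $F(t)=2\Phi(Bt)-1$, so
$$F'(\cos\omega)=c\,e^{-(B^2/4)\cos2\omega}=c\Big(\mathcal I_0+2\sum_{i\ge1}(-1)^i\mathcal I_i\cos2i\omega\Big).$$
Here $\mathcal I_i\ge(B^2/8)^i/i!$ is the modified Bessel function of order $i$ at $B^2/4$. Comparing coefficients in $\sin\omega\,F'(\cos\omega)=\sum_jjc_j\sin j\omega$ gives $|c_{2i+1}|=c(\mathcal I_i+\mathcal I_{i+1})/(2i+1)$. The claim follows. ∎

**Lemma A.5.** In both models:

1. There are $k$-coin samplers whose output is within total variation distance $e^{-(1-o(1))r(k)}$ of $K_t$, uniformly in $t\in[-1,1]$.
2. There is an exact sampler for $K_t$ that first draws an integer $N$, whose law does not depend on $t$ and has finite mean, and then runs an $N$-coin sampler.

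*Proof in the logistic model.* Fix $u\in(0,u_B)$. The ratio $I(u)/u$ is strictly increasing, so $\gamma=a_B-I(u)/u>0$. Lemmas A.3 and A.4 give
$$|c_j|\,\|U_kT_j\|_\infty\le Cje^{-\gamma j}\qquad\text{whenever }1\le j\le uk.\tag{4}$$
Let $f_k=\sum_{j\le uk}c_jU_kT_j$. By (3), (4) and dominated convergence, $\max_i|f_k(i)-F(2i/k-1)|\to0$. Since $|F|\le\tanh(B/2)<1$, we have $|f_k|\le1$ for large $k$.

Output an $f_k(S)$-coin. Its mean differs from $F(t)$ by at most $\sum_{j>uk}|c_j|\le Ce^{-a_Buk}$. As $u<u_B$ was arbitrary, part 1 follows.

For part 2, keep $u$ fixed. Put $k_j=\lceil j/u\rceil$ and $w_j=|c_j|\,\|U_{k_j}T_j\|_\infty$. Let $w=\sum_{j>J}w_j$ and $F_J=\sum_{j\le J}c_jT_j$. By (4), we can choose $J$ with $\sup_{[-1,1]}|F_J|<1-w$. By (3), we can then choose $k_0\ge J$ with $\|U_{k_0}F_J\|_\infty\le1-w$. The sampler is as follows.

- With probability $1-w$, flip $k_0$ coins and output a coin of mean $U_{k_0}F_J(S)/(1-w)$.
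- With probability $w_j$, for $j>J$, flip $k_j$ coins and output a coin of mean $c_jU_{k_j}T_j(S)/w_j$.

The output has mean $F(t)$, and $\sum_jk_jw_j<\infty$ by (4).

*Proof in the Gaussian model.* Let $\varphi$ be the standard normal density. Put $p_x=p$ for $x\ge0$ and $p_x=q$ for $x<0$. Since $t^2=1-4pq$,
$$\varphi(x-Bt)=\varphi(|x|+B)\exp\big(2B|x|p_x+2B^2pq\big)=\sum_{j\ge0}A_j(x;p,q).$$
Each $A_j$ is a homogeneous polynomial of degree $j$ in $(p,q)$ with nonnegative coefficients. Let $m_j(p,q)=\int A_j\,dx$ and $w_j=m_j(1,1)$, and let $\nu$ be the probability density $A_0/w_0$.

Treat $p$ and $q$ as free variables and set both equal to $v>0$. Integrating over $x$ gives $\sum_jw_jv^j\le2e^{4B^2v^2}$. Taking $v=\sqrt k$, we obtain
$$\sum_{j>k}w_j\le2e^{4B^2k}k^{-k/2}.\tag{5}$$
Fix a large $J$ and put $w=\sum_{j>J}w_j$.

For $j>J$, with probability $w_j$, flip $j$ coins. The function $x\mapsto U_jA_j(x;S)$ is nonnegative and has integral at most $w_j$. Add a multiple of $\nu$ to make the integral equal to $w_j$, normalize, and sample. This branch contributes $A_j+(w_j-m_j)\nu$ to the output density.

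With probability $1-w$, flip $J$ coins and sample from
$$\frac1{1-w}\Big(\sum_{j=1}^JU_JA_j(x;S)+\big(w_0-w+U_Jf(S)\big)\nu(x)\Big),\qquad f=1-\sum_{j\le J}m_j.$$
This integrates to one, and we check that it is nonnegative. Each $U_JA_j$ is nonnegative, because $p^iq^{j-i}$ is the probability of an event about $J$ coins. The polynomial $f$ has degree at most $J$, and on $[-1,1]$ it equals $\sum_{j>J}m_j\in[0,w]$. Its Chebyshev coefficients are thus at most $2w$ in absolute value. Lemma A.3 and $I\le\log2$ give $\|U_Jf\|_\infty\le CJ^22^Jw$, which tends to zero by (5). So the coefficient of $\nu$ is positive for large $J$.

This branch contributes $\sum_{j\le J}A_j+(f-w)\nu$. The multiples of $\nu$ cancel across branches, so the output density is $\varphi(x-Bt)$. By (5), $\mathbb EN<\infty$, which proves part 2. For part 1, output zero when $N>k$ and use (5). ∎

**Remark A.6.** Suppose an exact sampler for the logistic model stops after $N$ coins, possibly adaptively, and that $\sup_t\mathbb P_t(N\ge k)\le Ce^{-\gamma k}$. At $p=i/k$ we have $\mathbb P_t(S=i)\ge1/(k+1)$, so $\mathbb P(N=k\mid S=i)\le C(k+1)e^{-\gamma k}$.

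The contribution of $\{N=k\}$ to $F$ is therefore a polynomial bounded by $C(k+1)e^{-\gamma k}(|p|+|q|)^k$ for complex $t$. So $F$ is analytic on the ellipse $|p|+|q|<e^\gamma$. Its pole at $t=\sqrt{-1}\,\pi/B$ forces $\gamma\le\frac12\log(1+\pi^2/B^2)$. For large $B$, this is only about $\kappa_B/4$.

### A.3 Covariates on which a neuron is one coin flip

Let $(\Theta,\zeta)$ be a random pair in $[-1,1]^2$. Given this pair, let $\epsilon_1,\dots,\epsilon_d$ be independent $\Theta$-coins. Let $V$ be uniform on $[0,1]^d$ and independent of these variables. For $L>1$, put
$$Z_i=\epsilon_iL^{-V_i},\qquad\theta(z)=\frac1d\sum_{i=1}^d\operatorname{sgn}z_i.\tag{6}$$
Then $\theta$ has the form (2), and $\mathbb E(\theta(Z)-\Theta)^2\le1/d$ for every $L$. Let $v_k(\zeta)=\mathbb E(\mathbb E[\zeta\mid\epsilon_1,\dots,\epsilon_k])^2$.

**Lemma A.7.** Let $d\ge k+1$ and $\eta\in(0,1)$. For all large $L$, every $h\in\mathcal N_k(d)$ satisfies
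$$\mathbb E[\zeta\operatorname{sgn}h(Z)]\le\sqrt{v_{k+1}(\zeta)}+2\eta,\qquad\mathbb E(\zeta-[h(Z)])^2\ge\mathbb E\zeta^2-v_{k+1}(\zeta)-8\eta.$$
The second bound also holds without clipping.

*Proof.* Once the signs of the arguments of the first $i-1$ neurons are fixed, the argument of neuron $i$ is an affine form $b+w^\top z$. Treat the output as step $k+1$. In this way $h$ determines at most $2^{k+1}$ affine forms.

Let $\Gamma=2d/\eta$. Call $V$ *good* if, for each form, any two nonzero entries of
$$|b|,\ |w_1|L^{-V_1},\ \dots,\ |w_d|L^{-V_d}$$
differ by a factor greater than $\Gamma$. A given pair fails with probability at most $2\log\Gamma/\log L$. So $V$ is bad with probability at most $2^{k+1}(d+1)^2\log\Gamma/\log L$. This is at most $\eta$ for large $L$, uniformly in $h$.

For a given form, let $j$ maximize $|w_j|L^{-V_j}$, and let $M$ be the maximum. Call $b+w_jZ_j$ the *truncated form*. If $V$ is good, the omitted terms total at most $dM/\Gamma$ in absolute value, while $|b+w_jZ_j|\ge M/2$. Hence
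$$|(b+w^\top Z)-(b+w_jZ_j)|\le\eta\,|b+w_jZ_j|.$$
The two forms then have the same sign, and their clipped values differ by at most $\eta$.

Now evaluate the network step by step, using truncated forms to decide the signs, and let $H$ be the truncated output. If $V$ is good, induction shows that every sign is correct. So $\operatorname{sgn}H=\operatorname{sgn}h(Z)$ and $|[H]-[h(Z)]|\le\eta$.

Given $V$, each step reads at most one $\epsilon_j$, and its index is determined by the earlier steps. Read additional coordinates if needed, so that exactly $k+1$ distinct ones are read. In the order of reading, they are independent $\Theta$-coins given $(\Theta,\zeta,V)$. Thus $H$ is a function of $k+1$ such coins and the independent variable $V$. Conditioning on these variables gives
$$\mathbb E[\zeta\operatorname{sgn}H]\le\sqrt{v_{k+1}(\zeta)},\qquad\mathbb E(\zeta-[H])^2\ge\mathbb E\zeta^2-v_{k+1}(\zeta).$$
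Replacing $H$ by $h(Z)$ changes the left sides by at most $2\eta$ and $8\eta$. Finally, clipping cannot increase the distance to $\zeta\in[-1,1]$. ∎

We will use one special case twice. If $\Theta$ is uniform on $\{\pm t\}$ with $0<t<1$, the posterior mean of $\operatorname{sgn}\Theta$ is $\tanh(\operatorname{artanh}(t)\sum_i\epsilon_i)$. Therefore
$$v_{k+1}(\operatorname{sgn}\Theta)\le\operatorname{artanh}^2(t)\,(k+1)(1+kt^2).\tag{7}$$

### A.4 Proofs of the remaining results

**Proof of Theorem 3.3.** *Part 1.* For large $k$, let $l$ be the largest integer with $l^+\le k$. Then $l/k\to1$, so $r(l)/r(k)\to1$. Let $\delta_k$ be the error of the $l$-coin sampler in Lemma A.5(1), and put $\delta_k=1$ for the remaining small $k$. Lemmas A.2 and A.1 give a random $\phi\in\mathcal N_k(d)$ with $\mathbb E_\phi R(g_\phi)\le R(g)+\delta_k$. The infimum is at most this average. The bound on $\Omega_P(s,k)$ follows from (1).

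*Part 2.* Only the lower bounds remain. Put $N=s+k+1$ and let $j$ be odd. Let $\Theta$ have the arcsine law, and let $Y=\zeta$ be a coin with conditional mean $\operatorname{sgn}(c_j)T_j(\Theta)$. Define $Z$ and $\theta$ by (6), and draw $X$ from $K_{\theta(Z)}$ with fresh randomness. The resulting law belongs to $\mathcal P_0$.

Lemma A.3 gives $v_N(Y)=\lambda_{j,N}/2$. As $d\to\infty$, uniformly in $L$,
$$\mathbb E[Y\operatorname{sgn}X]=\mathbb E[YF(\theta(Z))]\to\mathbb E[YF(\Theta)]=|c_j|/2.$$
The 0–1 loss equals $(1-y\operatorname{sgn}\hat y)/2$. Bound $R_1(s)$ above using $g(x,z)=x$, and bound $R_2(s+k)$ below using Lemma A.7. Taking $d$ large, $\eta$ small and then $L$ large gives
$$\sup_{P\in\mathcal P_0}\Omega_P(s,k)\ge\tfrac12\Big(\tfrac12|c_j|-\sqrt{\lambda_{j,N}/2}\Big).$$
For the clipped squared loss, the one-neuron predictor $g=\frac12|c_j|\operatorname{sgn}x$ gives in the same way
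$$\sup_{P\in\mathcal P_0}\Omega_P(s,k)\ge\tfrac14\big(\tfrac14c_j^2-\tfrac12\lambda_{j,N}\big).$$

In the Gaussian model, and in the logistic model with $u_B=1$, take the odd $j\in\{N+1,N+2\}$. Then $\lambda_{j,N}=0$, and Lemma A.4 gives $|c_j|\ge e^{-(1+o(1))r(k)}$.

In the logistic model with $u_B<1$, fix $u\in(u_B,1)$ and take odd $j=uN+O(1)$. Since $I(u)>a_Bu$, Lemmas A.3 and A.4 give $\lambda_{j,N}=o(c_j^2)$ and $|c_j|=e^{-a_Buk+O(1)}$. Letting $u\downarrow u_B$ completes the proof. ∎

**Proof of Theorem 3.4.** Apply Lemma A.2 to each branch of the exact sampler in Lemma A.5(2). This gives a random network of size $K=N^+$ that reproduces $P_{X\mid Z}$ exactly, with $C_B=\mathbb EK<\infty$. By Lemma A.1 and (1), $R_1(s)\ge\mathbb E\,R_2(s+K)$.

The sequence $R_2$ is nonincreasing and bounded below by the Bayes risk. Hence
$$\sum_{s\ge s_0}\Omega_P(s,0)\le\mathbb E\sum_{s\ge s_0}\big(R_2(s)-R_2(s+K)\big)\le\mathbb E[K]\,\Delta_2(s_0),$$
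because each increment $R_2(i)-R_2(i+1)$ with $i\ge s_0$ is counted at most $K$ times. ∎

**Proof of Theorem 3.5.** *Part 1.* Let $h(z)=\beta\,\mathbb E[X\mid Z=z]+g_0(z)$ be the Rao-Blackwellized predictor. Under $H_0$,
$$R(g)=R(h)+\beta^2\,\mathbb E\operatorname{Var}(X\mid Z)\ge R(h)+\beta^2\sigma^2.$$
Take $\phi(z)=a^\top z+a_0+\frac Bk\sum_{i\le k}C_i\operatorname{sgn}(W_i^\top z+b_i)$, with independent draws from (2). This has mean $\mathbb E[X\mid Z=z]$ and variance at most $B^2/k$. So $\mathbb E_\phi R(g_\phi)\le R(h)+\beta^2B^2/k\le R(g)$, and some realization has risk at most $R(g)$.

*Part 2.* Use (6) with $\Theta$ uniform on $\{\pm t\}$ and $Y=\zeta=\operatorname{sgn}\Theta$. Let $X=B\theta(Z)+\sigma G$, with $G$ an independent standard normal variable. The best predictor $\beta x$ has risk
$$1-\frac{(\mathbb EXY)^2}{\mathbb EX^2}\le1-\frac{B^2t^2}{\sigma^2+B^2(t^2+1/d)}.$$
By Lemma A.7 and (7), every $h\in\mathcal N_k(d)$ has risk at least $1-(k+1)t^2(1+o(1))-8\eta$ as $t\to0$. Since $k+1<B^2/\sigma^2$, it suffices to take $t$ small, then $d$ large and $\eta$ small, and then $L$ large. ∎

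**Proof of Corollary 4.1.** Given the training set, the $D_i$ are independent and identically distributed. They have mean $\mu=R(\hat g_2)-R(\hat g_1)$, variance $\sigma_D^2\in[\rho^2,1+\rho^2]$, and fourth moment bounded in terms of $\rho$.

Chebyshev's inequality gives $|\hat\sigma/\sigma_D-1|\le n^{-1/3}$ outside an event of probability $O(n^{-1/3})$. The Berry–Esseen theorem then yields
$$\Big|\mathbb P(\text{reject}\mid\text{training set})-1+\Phi\big(\tau_\alpha-\sqrt n\,\mu/\sigma_D\big)\Big|\le C_{\rho,\alpha}n^{-1/3}.\tag{8}$$
Theorem 3.3(1) gives $\mu\le e+\delta_k$. Since $\Phi$ is 1-Lipschitz, the stated bound follows.

For fixed $c>0$, we have $r(ck_n^*)=(c/2+o(1))\log n$. In part 1 this gives $\sqrt n\,\delta_k\to0$, as required.

In part 2, $\Omega_P(s,k)$ is nonincreasing in $k$. Theorem 3.3(2) therefore gives $P_n\in\mathcal P_0$ with $\Omega_{P_n}(s,k)\ge n^{-(1-\eta)/2-o(1)}$. Since
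$$\mu\ge\Omega_{P_n}(s,k)-\big(R(\hat g_1)-R_1(s)\big),$$
we get $\sqrt n\,\mu\to\infty$ in probability. Now apply (8). ∎

**Proof of Proposition 4.2.** Use (6) with $\Theta$ uniform on $\{\pm t\}$, $t=1/(4\sqrt{k+1})$, and $\zeta=F(\Theta)=F(t)\operatorname{sgn}\Theta$. Given $Z$, draw $X$ and $Y$ independently from $K_{\theta(Z)}$.

Since $\operatorname{artanh}t\le2t$, the right side of (7) is at most $17/64$. Lemma A.7 with small $\eta$ gives $\mathbb E(F(\Theta)-h(Z))^2\ge F(t)^2/2$ for all $h\in\mathcal N_k(d)$.

The function $F$ is $B/2$-Lipschitz, so $\mathbb E[X\mid Z]=F(\theta(Z))$ is within $B/(2\sqrt d)$ of $F(\Theta)$ in $L^2$. For $d$ large and then $L$ large, the triangle inequality gives
$$\mathbb E\big(\mathbb E[X\mid Z]-h(Z)\big)^2\ge F(t)^2/4.$$
Finally, $F(t)\ge t\tanh(B/2)$ because $F$ is concave on $[0,1]$. ∎
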